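# Regularity of Optimal Transportation with Coulomb cost and positive densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether solutions of the optimal transport problem with Coulomb cost inherit the regularity of everywhere positive marginals.

For two smooth positive densities on $\mathbb R^d$, $d\ge2$, with finite moments of order $d-1$, they do. The Kantorovich potential is $C^1$, and the optimal map is a smooth diffeomorphism away from exactly one point, which it sends to infinity.

For any number $N\ge3$ of electrons in $\mathbb R^3$ regularity fails. There is a weakly open and dense set of marginals in which every positive density, even a real analytic one, has a potential that is not differentiable on a set of positive area. Such a density has no continuous optimal map.

The same mechanism gives smooth positive counterexamples, for $N\ge3$ and $d\ge2$, for the Gangbo–Święch cost on arbitrary bounded domains. It also applies to every $C^3$ cost satisfying a pointwise nondegeneracy condition, provided all domains but one are small.

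## Introduction

This paper concerns the regularity of the solutions of

$$
(\mathcal{MK})\qquad \min\Big\{\int_{\mathbb R^{dN}}c(x_1,\dots,x_N)\,d\gamma\ :\ \gamma\in\Pi(\mu_1,\dots,\mu_N)\Big\},
$$

where $\Pi(\mu_1,\dots,\mu_N)$ is the set of probability measures with marginals $\mu_i$. Our main example is the Coulomb cost

$$
c(x_1,\dots,x_N)=\sum_{1\le i<j\le N}\frac1{|x_i-x_j|}.
$$

With equal marginals and $d=3$, this is the strong-interaction limit of Density Functional Theory [2, 7]. Applications use the optimal maps, called co-motion functions, and the Kantorovich potential, which serves as an effective one-body potential. The model marginal is an electron density that is positive on the whole space and smooth away from the nuclei. One would like to know whether the maps and the potential are then smooth too.

Di Marino, Gerolin and Nenna [9] proved that the Coulomb potential is Lipschitz and semiconcave. For the repulsive harmonic cost with $N\ge3$ they also built nowhere differentiable optimal maps, in contrast with Caffarelli's theory for two marginals [3]. In their example the potentials are smooth and the optimal plan is not unique. It therefore leaves open whether smooth positive data can force a singularity.

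Later work gave quantitative bounds on the potential [1, 6] and its behavior at infinity [15]. Optimal maps are explicit when $d=1$ [5]. For $N=3$ in $\mathbb R^3$ they may fail to exist for a smooth compactly supported density [22]. For $N=2$ there is a unique optimal map [2, 7], and the best regularity result we know is due to Friesecke and Ried [11]. In the spirit of [8], they show for Hölder densities, with general supports, that this map is a $C^{1,\alpha}$ diffeomorphism outside closed sets of measure zero.

### Organization of this paper

Section 1 fixes the notation and relates potentials to maps. Section 2 treats two electrons. Section 3 constructs a stable singularity for smooth costs with three or more marginals. Section 4 shows that this singularity is generic for the Coulomb cost.

### What is new?

(i) *One singular point for two electrons.* Let $d\ge2$, and let the densities be positive and locally Hölder on $\mathbb R^d$, with finite moments of order $d-1$. Theorem 2.6 shows that the singular set of the optimal map is exactly one point. The map extends to a homeomorphism of $\mathbb R^d\cup\{\infty\}$, and the potential is $C^1$ everywhere. The same holds for the costs $|x-y|^{-s}$ with $0<s<2$.

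(ii) *Generic singular surfaces for three or more electrons.* For each $N\ge3$, Theorem 4.4 gives a weakly open and dense set of marginals on $\mathbb R^3$. The potential of every positive density in this set fails to be differentiable on a set of positive area. So the semiconcavity proved in [9] cannot be improved to $C^1$, even for finite sums of Gaussians.

(iii) *No curvature condition restores regularity for many marginals.* Let $N\ge3$ and $d\ge2$. Theorem 3.3 applies to any $C^3$ cost in which $x_1$ interacts nondegenerately with each other variable and two of the others also interact. If the domains other than the first are small, then whatever their shapes they carry smooth positive densities with no continuous optimal map. For the Gangbo–Święch cost [12], whose optimal map exists and is unique, the domains may be any bounded ones.

Several ideas come from earlier work. The local curvature condition for power costs goes back to Ma, Trudinger and Wang [20, 23]. The maximum principle and the volume argument in Section 2 are Loeper's [18], and our proof of the former follows Kim and McCann [14]. Loeper also treated the logarithmic cost on the sphere [19]. Section 2 adds the treatment of the diagonal and of infinity, where the cost degenerates, and the identification of the singular set.

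Approximating atomic marginals to obtain counterexamples is again an idea of [18]. The closest precursor of (iii) that we know is Lim's proof that contact sets of multi-conjugate convex functions need not be maximal monotone [16].

## 1. Why study the potential?

A tuple $(u_1,\dots,u_N)$ is *admissible* if $\sum_i u_i(x_i)\le c(x_1,\dots,x_N)$. A configuration where equality holds is a *contact configuration*.

Suppose that some plan is concentrated on the contact configurations of a bounded admissible tuple. Then this plan is optimal, and every optimal plan is concentrated on them. In this case the $u_i$ are called *potentials*.

For a bounded Lipschitz cost, Kellerer's theorem [13] provides potentials that are $c$-conjugate: $u_i(x_i)$ is the infimum of $c-\sum_{j\ne i}u_j$ over the other variables. They inherit the Lipschitz constant of the cost.

If $(x,Y)$ is a contact configuration, then $c(\cdot,Y)-u_1$ is minimal at $x$. Hence

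$$
\nabla u_1(x)=\nabla_{x_1}c(x,Y)\quad\text{whenever $u_1$ is differentiable at }x. \tag{1.1}
$$

**Definition 1.1 (Crease).** A *crease* of a function on an open subset of $\mathbb R^d$ is a compact set $\Sigma$ with $\mathcal H^{d-1}(\Sigma)>0$ at no point of which the function is differentiable.

**Remark 1.2.** Let $c$ be $C^1$ or the Coulomb cost. Suppose that $u_1$ is Lipschitz, that $\mu_1$ has a positive density, and that $(\mathrm{Id},T_2,\dots,T_N)_\sharp\mu_1$ is optimal. If all the $T_j$ are continuous at $x$, then by (1.1) $\nabla u_1$ agrees almost everywhere with a function continuous at $x$. (For the Coulomb cost, bounded potentials keep contact configurations away from the diagonals.) So $u_1$ is differentiable at $x$. Thus *every optimal map is discontinuous at every point of a crease*.

## 2. Two-marginal OT with Coulomb Cost

In this section $d\ge2$, $0<s<2$, and

$$
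c(x,y)=\varphi(x-y),\qquad \varphi(z)=\tfrac1s|z|^{-s}.
$$

The Coulomb cost is the case $s=1$. We write $\mathbb S=\mathbb R^d\cup\{\infty\}$ and set $c(x,\infty)=c(\infty,x)=0$ for $x\in\mathbb R^d$.

### 2.1. Geometry of the cost

Let $E(z)=-\nabla\varphi(z)=z/|z|^{s+2}$ and $a=\frac{s+2}{s+1}$. The equation $\nabla_xc(x,y)=p$ has exactly one solution $y\in\mathbb S\setminus\{x\}$, namely

$$
y_x(p)=x+p/|p|^{a},\qquad y_x(0)=\infty .
$$

For $p\neq0$ we put

$$
A(p)=-D^2_{xx}c(x,y_x(p))=DE(E^{-1}(p))=|p|^{a}I-(s+2)|p|^{a-2}\,p\otimes p ,
$$

and we set $A(0)=0$.

**Lemma 2.1.** *For $\eta\ne0$, the function $\psi_\eta(p)=\eta\cdot A(p)\eta$ is strictly convex on each hyperplane orthogonal to $\eta$. Its Hessian along the hyperplane is positive definite at every $p\ne0$.*

The second assertion is the strict Ma–Trudinger–Wang condition.

*Proof.* Take $|\eta|=1$. On the hyperplane $\eta\cdot p=0$ the function is $|p|^a$, with $a>1$.

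By homogeneity and evenness it remains to treat $p=\eta+w$ with $w\perp\eta$. Put $t=|w|$ and $\varrho=1+t^2$. Then $\psi_\eta(p)=\chi(t)=\varrho^{a/2}-(s+2)\varrho^{a/2-1}$, and

$$
\chi'(t)=at(\varrho+s)\varrho^{a/2-2},\qquad
\chi''(t)=\frac{a}{s+1}\,\varrho^{a/2-3}\big[(\varrho-s^2)^2+s(2-s)(s+1)^2\big].
$$

Both $\chi'(t)/t$ and $\chi''(t)$ are positive. ∎

**Lemma 2.2.** *For distinct $x,x_0\in\mathbb R^d$, the function*

$$
\Phi_x(p)=c(x,y_{x_0}(p))-c(x_0,y_{x_0}(p)),\qquad p\in\mathbb R^d,
$$

*has convex superlevel sets.*

*Proof.* The function $\Phi_x$ is continuous with values in $(-\infty,+\infty]$. We must show that its minimum on any segment is attained at an endpoint. Since $d\ge2$, it is enough by continuity to consider segments $p(t)$ that avoid $0$. We show that $\Phi(t)=\Phi_x(p(t))$ has negative second derivative at each critical point where it is finite.

Take $x_0=0$, and write $y=E^{-1}(p)$, $q=E(y-x)$ and $\eta=\dot y\ne0$. Then

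$$
\dot\Phi=(p-q)\cdot\eta,\qquad \ddot\Phi=\psi_\eta(p)-\psi_\eta(q)+(p-q)\cdot\dot\eta .
$$

Since $\ddot p=0$, we have $A(p)\dot\eta=-D^2E(y)[\eta,\eta]$. The tensor $D^2E=-D^3\varphi$ is symmetric, so

$$
(p-q)\cdot\dot\eta=-D^3\varphi(y)\big[\eta,\eta,A(p)^{-1}(q-p)\big]=\nabla\psi_\eta(p)\cdot(q-p).
$$

Therefore

$$
\ddot\Phi=-\big[\psi_\eta(q)-\psi_\eta(p)-\nabla\psi_\eta(p)\cdot(q-p)\big].
$$

At a critical point $q-p\perp\eta$, and $q\ne p$ because $x\ne0$. Lemma 2.1 gives $\ddot\Phi<0$. ∎

### 2.2. Dual formulation on the sphere

**Lemma 2.3.** *Let $\mu,\nu$ be absolutely continuous probability measures. There are potentials $u,v$, continuous on $\mathbb S$ and semiconcave on $\mathbb R^d$, and a number $m>0$, with the following properties.*

*(a) $0=u(\infty)\le u\le\max u=m$ and $-m=v(\infty)\le v\le\max v=0$.*

*(b) $v(y)=\inf_{x\in\mathbb R^d}\,(c(x,y)-u(x))$ for all $y\in\mathbb S$, and symmetrically for $u$.*

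*(c) The contact set $\Gamma=\{(x,y)\in\mathbb S^2\setminus\{(\infty,\infty)\}:u(x)+v(y)=c(x,y)\}$ is compact and projects onto both factors.*

*Proof.* Choose $\beta>0$ such that every ball of radius $\beta$ has mass less than $1/2$ for both measures. Fix $L>2\beta^{-s}/s$. Let $u,v$ be conjugate potentials for $c_L=\min(c,L)$, normalized by $\sup v=0$, and put $m=\sup u$.

Conjugacy gives $u\ge0$. It also gives $u(x)\le c(x,y)-v(y)$ for all $y$, so $u\to0$ at infinity. In the same way $v\ge-m$ and $v\to-m$ at infinity. The optimal cost is positive, so $m>0$. This proves (a), and the maxima of $u$ and $v$ are attained at finite points $\bar x$ and $\bar y$.

By the choice of $\beta$, an optimal plan for $c_L$ contains a contact pair $(x,y)$ with $|x-\bar y|\ge\beta$ and $|y-\bar x|\ge\beta$. For this pair,

$$
0\le u(x)+v(y)\le c(x,\bar y)+c(\bar x,y)-m .
$$

Thus $m<L$. Since $u+v\le m$, the truncation is inactive both at contact pairs and in the conjugacy relations. So $u,v$ are potentials for $c$, and (b) holds.

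The set $\Gamma$ avoids a neighborhood of the diagonal, where $c>m$. It also avoids a neighborhood of $(\infty,\infty)$, where $u+v<0$. Hence it is compact. The infima in (b) are attained in $\mathbb S$, which gives (c).

Finally, $u$ is touched from above at each point by a function $c(\cdot,y)-v(y)$ whose Hessian is uniformly bounded near that point. So $u$ is semiconcave, and likewise $v$. ∎

**Lemma 2.4.** *For every $x_0\in\mathbb R^d$, the superdifferential of $u$ is*

$$
\partial^+u(x_0)=\{p:(x_0,y_{x_0}(p))\in\Gamma\}.
$$

*Proof.* Call the right-hand side $G$. Clearly $G\subset\partial^+u(x_0)$. By Lemma 2.3(b),

$$
G=\bigcap_{x\ne x_0}\{p:\Phi_x(p)\ge u(x)-u(x_0)\},
$$

which is convex by Lemma 2.2. By (1.1) and compactness of $\Gamma$, the set $G$ contains every limit of gradients $\nabla u(x_n)$ with $x_n\to x_0$. For a semiconcave function, $\partial^+u(x_0)$ is the convex hull of these limits [4]. ∎

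### 2.3. The Monge problem: a single pole

For higher regularity we use the interior theorem of Liu, Trudinger and Wang in the following local form.

**Theorem 2.5 ([17]; see also [20]).** *Let $U',V$ be balls, and let a cost be smooth near $\overline{U'}\times\overline V$ and satisfy the strict Ma–Trudinger–Wang condition there. Assume that all the maps $\nabla_xc(x,\cdot)$ on $\overline V$ and $\nabla_yc(\cdot,y)$ on $\overline{U'}$ are diffeomorphisms onto uniformly convex sets. Consider two $C^{0,\alpha}$ densities of equal mass, $0<\alpha<1$, on a domain $U\subset U'$ and on $V$, both bounded between positive constants. Then the potential is in $C^{2,\alpha}_{\rm loc}(U)$.*

**Theorem 2.6.** *Let $d\ge2$ and $0<s<2$. Let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on $\mathbb R^d$ with $f,g,1/f,1/g$ locally bounded. Then the following hold.*

*(i) The potentials $u,v$ belong to $C^1(\mathbb R^d)$. Their sets of critical points $P,Q$ are their sets of maximum points, and these are nonempty, compact, convex and of measure zero. The unique optimal plan is induced by*

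$$
T(x)=x+\frac{\nabla u(x)}{|\nabla u(x)|^{a}},
$$

*which is a homeomorphism from $\mathbb R^d\setminus P$ onto $\mathbb R^d\setminus Q$.*

*(ii) If $\mu$ and $\nu$ have finite moments of order $d-1$, then $P=\{x_*\}$ and $Q=\{y_*\}$ are single points. With $T(x_*)=\infty$ and $T(\infty)=y_*$, the map $T$ is a homeomorphism of $\mathbb S$.*

*(iii) If $f,g\in C^{k,\alpha}_{\rm loc}$, with $k\ge0$ and $0<\alpha<1$, then $T$ is a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism from $\mathbb R^d\setminus P$ onto $\mathbb R^d\setminus Q$. It is real analytic near $x\notin P$ if $f$ is analytic near $x$ and $g$ is analytic near $T(x)$.*

*(iv) If $\mu=\nu$, then $P=Q$ and $T\circ T=\mathrm{Id}$.*

*Proof.* **Step 1: differentiability.** Suppose that $u$ is not differentiable at some point, which we take to be $0$. Then $\partial^+u(0)$ contains a nondegenerate segment $p_t=p_0+t\xi$, $0\le t\le1$, that avoids the origin. Uniformly for $p$ near this segment,

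$$
h_p(x):=c(x,y_0(p))-c(0,y_0(p))=p\cdot x-\tfrac12\,x\cdot A(p)x+O(|x|^3).
$$

Lemma 2.4 gives $u-u(0)\le\min(h_{p_0},h_{p_1})$. We claim that for some $\kappa>0$,

$$
h_{p_t}(x)-\min\big(h_{p_0}(x),h_{p_1}(x)\big)\ge\kappa|x|^2\qquad\text{for small }x\text{ and }t\in[\tfrac13,\tfrac23]. \tag{2.1}
$$

By Lemma 2.1, the form $B_t=(1-t)A(p_0)+tA(p_1)-A(p_t)$ is positive definite on $\xi^\perp$. It is therefore uniformly positive on a cone $|\xi\cdot x|\le\theta|x|$. Inside this cone, bound the minimum by $(1-t)h_{p_0}+th_{p_1}$. The left side of (2.1) is then at least $\frac12x\cdot B_tx-C|x|^3$. Outside the cone it is at least $\frac13\theta|x|-C|x|^2$. This proves (2.1).

Let $p$ be within distance $\varepsilon$ of the middle third of the segment. For small $x$,

$$
h_p(x)-u(x)+u(0)\ge\kappa|x|^2-C\varepsilon|x| .
$$

The left side vanishes at $0$. Hence $h_p-u$ has a local minimum at some $x\in B_{C'\varepsilon}$. At that point $\nabla_xc(x,y_0(p))\in\partial^+u(x)$, so $(x,y_0(p))\in\Gamma$ by Lemma 2.4.

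These points $y_0(p)$ fill a set $W_\varepsilon$ that stays in a fixed compact set and has volume at least $C^{-1}\varepsilon^{d-1}$. Almost every $y$ is a point of differentiability of $v$, and so has only one partner in $\Gamma$. Therefore

$$
C^{-1}\varepsilon^{d-1}\le\nu(W_\varepsilon)\le\mu(B_{C'\varepsilon})\le C\varepsilon^d,
$$

which is false for small $\varepsilon$. A differentiable semiconcave function is $C^1$, so $u\in C^1$. The same argument applies to $v$.

**Step 2: proof of (i) and (iv).** Each $x\in\mathbb R^d$ now has exactly one partner in $\Gamma$, namely $T(x)=y_x(\nabla u(x))$. The same holds for each $y\in\mathbb R^d$. The partner of $x$ is $\infty$ exactly when $\nabla u(x)=0$. By Lemma 2.3(a), this happens exactly when $u(x)=m$.

So $P=\{u=m\}$ and $Q=\{v=0\}$ are nonempty and compact, and $T$ is a homeomorphism between their complements. Every optimal plan lies on the graph of $T$, which also gives $\mu(P)=\nu(Q)=0$. Moreover

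$$
P=\bigcap_{y\in\mathbb R^d}\{x:c(x,y)\ge m+v(y)\}.
$$

Each set on the right is a ball or the whole space, so $P$ is convex, and similarly $Q$. Assertion (iv) follows from uniqueness of the plan and symmetry of $c$.

**Step 3: proof of (ii).** Let $(x,y)\in\Gamma$ be a finite pair and let $z\in P$. Then

$$
c(z,y)\ge m+v(y)\ge u(x)+v(y)=c(x,y).
$$

Thus $P$ lies in the closed ball with center $y$ and radius $|x-y|$.

Suppose that $P$ contains a segment of length $3l$ with unit direction $e$. Let $z$ lie in its middle third, and let $|x-z|\le\varepsilon$. Since $z\pm le\in P$,

$$
|y-z|^2+l^2\le|y-x|^2\le(|y-z|+\varepsilon)^2 .
$$

For small $\varepsilon$ this forces $|y|\ge l^2/(4\varepsilon)$. So almost all of a tube of radius $\varepsilon$ is sent into $\{|y|\ge l^2/(4\varepsilon)\}$, and

$$
\nu\big(\{|y|\ge l^2/(4\varepsilon)\}\big)\ge C^{-1}\varepsilon^{d-1}.
$$

A finite moment of order $d-1$ makes the left side $o(\varepsilon^{d-1})$, a contradiction. Hence the convex set $P$ is a point, and so is $Q$. The compact set $\Gamma$ is now the graph of a bijection of $\mathbb S$, which must be a homeomorphism.

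**Step 4: proof of (iii).** Fix $x_0\notin P$. Choose a small ball $U'$ around $x_0$, and then a small ball $V$ around $T(x_0)$ such that $U=T^{-1}(V)\subset U'$. By Step 2, $U$ is a domain, and $u$ is a potential for the transport of $f1_U$ to $g1_V$.

Small balls have uniformly convex images under the smooth local diffeomorphisms $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$. So Lemma 2.1 and Theorem 2.5 give $u\in C^{2,\alpha}$ near $x_0$. There $u$ is a classical solution of the elliptic equation

$$
\det\big(-D^2u-A(\nabla u)\big)=|\det A(\nabla u)|\,\frac{f(x)}{g(y_x(\nabla u))}.
$$

Schauder estimates give $u\in C^{k+2,\alpha}_{\rm loc}$. Smooth solutions of analytic elliptic equations are analytic [21]. The same reasoning applies to $v$, and hence to $T^{-1}$. ∎

**Remark 2.7.** If all moments of $\nu$ are finite, then $\nabla u$ is not Hölder continuous at the pole $x_*$. Otherwise $T$ would send $B_r(x_*)$ into $\{|y|\ge r^{-\theta}\}$ for some $\theta>0$ and all small $r$, and $\nu$ would have a polynomial tail. So the global $C^1$ regularity cannot be improved to any $C^{1,\alpha}$.

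**Example 2.8 (Two-electron molecules).** The ground state density of a neutral two-electron molecule, such as $H_2$, is positive, locally Lipschitz and exponentially decaying. It is analytic away from the nuclei [10]. Its co-motion function is therefore an involutive $C^{1,\alpha}_{\rm loc}$ diffeomorphism of $\mathbb R^3\setminus\{x_*\}$, analytic away from the nuclei and their images.

## 3. Multi-marginal OT with smooth costs

From now on $N\ge3$ and $d\ge2$. The singularity arises as follows. Particles 2 and 3 each choose between two nearby sites, while particle 1 moves through a ball. Because particles 2 and 3 interact, there is a surface across which they switch sites together.

Smoothing the marginals makes intermediate positions available, and one might expect the switch to become continuous. It does not. Elsewhere in the ball each particle switches alone, and these single switches bound the potentials at the intermediate positions. With these bounds, a continuous joint switch costs too much.

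### 3.1. A model plan

Let $c$ be $C^3$ near $X^0=(x_1^0,\dots,x_N^0)$, and put $M_{ij}=D^2_{x_ix_j}c(X^0)$. We assume that

$$
M_{12},\dots,M_{1N}\ \text{are invertible},\qquad M_{23}\ne0. \tag{H}
$$

We measure each variable from $x_i^0$ and remove the one-body terms:

$$
\phi_i(x)=c(x_1^0,\dots,x_i^0+x,\dots,x_N^0)-\tfrac{N-1}{N}c(X^0),\qquad
\hat c(X)=c(X^0+X)-\sum_i\phi_i(x_i).
$$

Potentials for $c$ and for $\hat c$ differ by the smooth functions $\phi_i$. The cost $\hat c$ vanishes when at most one variable is nonzero, and

$$
\hat c(X)=c_0(X)+O(|X|^3),\qquad c_0(X)=\sum_{i<j}x_i\cdot M_{ij}x_j .
$$

Choose $e_2,e_3\in\mathbb R^d$ such that $e_2\cdot M_{23}e_3=1$ and the vectors $\ell_2=M_{12}e_2$ and $\ell_3=M_{13}e_3$ are linearly independent. By (H), a generic pair works after rescaling. For $\sigma,\tau\in\{\pm1\}$ let

$$
Y_{\sigma\tau}=(\sigma e_2,\tau e_3,0,\dots,0)\in(\mathbb R^d)^{N-1}.
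$$

For $r>0$, we call the entries of the four tuples $rY_{\sigma\tau}$ the *marked points*. Set

$$
w_r(x)=\min_{\sigma,\tau}\hat c(x,rY_{\sigma\tau}),\qquad
w(\xi)=\min_{\sigma,\tau}\big(\sigma\,\ell_2\cdot\xi+\tau\,\ell_3\cdot\xi+\sigma\tau\big).
$$

As $r\to0$, we have $r^{-2}w_r(r\xi)\to w(\xi)$ locally uniformly.

Given $R>0$, let $\gamma_r$ be the law of $(x,rY_{\sigma\tau})$, where $x$ is uniform in $B_R$ and $(\sigma,\tau)$ is a measurable choice of minimizer in $w_r(x)$. This plan is optimal for its own marginals, with potentials $(w_r,0,\dots,0)$ on their supports.

Put $\ell=\ell_2-\ell_3$. Fix a closed cylinder

$$
K=\{\xi'+t\ell:\ \xi'\perp\ell,\ |\xi'|\le\theta,\ |t|\le\theta\},
$$

with $\theta>0$ so small that $|\ell_2\cdot\xi|<1$ and $|\ell_3\cdot\xi|<1$ on $K$. Let $K_\pm$ be its bases $t=\pm\theta$, and let $\lambda=\ell\cdot\nabla_{x_1}\hat c$. We call a configuration $(x,Y)$ with $x\in rK$ *polarized* if

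$$
\lambda(x,Y)\ne0,\qquad\text{and}\qquad \pm\lambda(x,Y)<0\ \text{ when }x\in rK_\pm .
$$

The configurations over $rK$ that are not polarized form a closed set.

**Lemma 3.1.** *For every sufficiently small $R>0$ there are $\delta\in(0,R)$ and $r_0>0$ such that the following holds for $r<r_0$. Let $u_1$ be continuous on $\overline B_R$. For $j\ge2$, let $u_j$ be a real function on a subset of $\overline B_\delta$ containing the $j$-th marked points. Assume that $\sum u_i\le\hat c$, with equality $\gamma_r$-almost everywhere. Then:*

*(a) after adding constants with sum zero, $u_1=w_r$ and each $u_j$, $j\geq2$, vanishes at its marked points;*

*(b) every contact configuration $(x,Y)$ with $x\in rK$ is polarized.*

*Proof.* (a) Outside a null set, the continuous function $u_1-w_r$ takes at most four values. It is therefore constant.

The pair $(\sigma,\tau)$ is the only minimizer in $w(\xi)$ when $\ell_2\cdot\xi=-2\sigma$ and $\ell_3\cdot\xi=-2\tau$. So for small $r$ the plan $\gamma_r$ charges all four tuples $rY_{\sigma\tau}$. Hence $\sum_{j\ge2}u_j$ takes the same value on all four, and (a) follows.

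(b) Write $Y^{j\to y}$ for the tuple $Y$ with the entry of particle $j$ replaced by $y$. By (a) and admissibility,

$$
-u_j(y)\ge w_r(x)-\hat c\big(x,(rY_{\sigma\tau})^{j\to y}\big)\qquad\text{for all }x\in\overline B_R\text{ and all }\sigma,\tau. \tag{3.1}
$$

**Step 1: contact configurations have size $O(r)$.** For $|x|,|y|\le R$,

$$
\hat c(x,0^{j\to y})=x\cdot M_{1j}y+O(R|x||y|).
$$

In (3.1), take $x$ of length $R$ and opposite to $M_{1j}y$. For small $R$ we obtain $-u_j(y)\ge\kappa R|y|-Cr$, with $\kappa>0$.

Let $(x,Y)$ be a contact configuration with $x\in rK$, and put $|Y|=\sum_j|y_j|$. Then

$$
\kappa R|Y|-Cr\le-\sum_{j\ge2}u_j(y_j)=w_r(x)-\hat c(x,Y)\le C(r^2+|Y|^2).
$$

Since $|Y|\le N\delta$, we can fix $\delta$ so small that the last term is absorbed on the left. This gives $|Y|\le C_R\,r$.

**Step 2: blow-up.** Suppose that (b) fails along a sequence $r\to0$. By Step 1, the offending configurations, divided by $r$, converge along a subsequence to some $(\xi,\eta_2,\dots,\eta_N)$ with $\xi\in K$.

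Apply (3.1) with $x=r\zeta$, where $\zeta$ is fixed and may depend on $j$. Divide by $r^2$, sum over $j$ and pass to the limit. We obtain

$$
\sum_{j\ge2}F_j\le w(\xi)-c_0(\xi,\eta),\qquad
F_j:=\sup_{\zeta\in\mathbb R^d,\ \sigma,\tau}\Big[w(\zeta)-c_0\big(\zeta,Y_{\sigma\tau}^{j\to\eta_j}\big)\Big]. \tag{3.2}
$$

In particular each $F_j$ is finite.

Let $j\ge4$, and choose $(\sigma,\tau)$ optimal for $w(\zeta)$. The bracket is then at least $-\zeta\cdot M_{1j}\eta_j-C|\eta_j|$. Hence $\eta_j=0$ and $F_j\ge0$.

Let $j=2$, and suppose that $\tau\,\ell_3\cdot\zeta\le-1$. This $\tau$ is optimal in $w(\zeta)$ for either value of $\sigma$. So $w(\zeta)=\tau\,\ell_3\cdot\zeta-|\ell_2\cdot\zeta+\tau|$, and

$$
F_2\ge-|\ell_2\cdot\zeta+\tau|-\zeta\cdot M_{12}\eta_2-\tau\,\eta_2\cdot M_{23}e_3. \tag{3.3}
$$

Letting $\zeta\to\infty$ along rays, we find $-\zeta\cdot M_{12}\eta_2\le|\zeta\cdot\ell_2|$ whenever $\ell_3\cdot\zeta\neq0$. By continuity this holds for all $\zeta$. Thus $M_{12}\eta_2$ lies on the segment $[-\ell_2,\ell_2]$, that is, $\eta_2=t_2e_2$ with $|t_2|\le1$.

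Now take $\tau=1$ and choose $\zeta$ with $\ell_2\cdot\zeta=\ell_3\cdot\zeta=-1$. Then (3.3) gives $F_2\ge0$. Symmetrically, $\eta_3=t_3e_3$ with $|t_3|\le1$, and $F_3\ge0$.

**Step 3: only two corners remain.** Put $\alpha_j=\ell_j\cdot\xi\in(-1,1)$. Inequality (3.2) now gives

$$
t_2\alpha_2+t_3\alpha_3+t_2t_3\le w(\xi).
$$

The left side is the average of its values at the corners $(\sigma,\tau)$, with weights $\frac14(1+\sigma t_2)(1+\tau t_3)$. The right side is the least of these four values. So only minimizing corners carry weight.

The values at $\pm(1,1)$ exceed $-1$, whereas $w(\xi)=-1-|\ell\cdot\xi|$. Hence

$$
(1+t_2)(1+t_3)=(1-t_2)(1-t_3)=0 .
$$

It follows that $t_2=-t_3\in\{\pm1\}$, and then that $t_2\,\ell\cdot\xi\le0$. Along our sequence $\lambda/r\to t_2|\ell|^2$. So the configurations are polarized for small $r$, a contradiction. ∎

**Lemma 3.2.** *Let $(u_i)$ be admissible for $\hat c$, with $u_1$ defined near $rK$. Suppose that a compact set of polarized contact configurations projects onto $rK$. Then $u_1$ has a crease in $rK$.*

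*Proof.* Let $\Sigma_\pm$ be the projection of the part of this set where $\pm\lambda>0$. Since $\lambda$ does not vanish on the set, $\Sigma_+$ and $\Sigma_-$ are compact and cover $rK$.

A segment parallel to $\ell$ that joins the two bases has one end in each of them. By connectedness it meets $\Sigma=\Sigma_+\cap\Sigma_-$. So $\Sigma$ projects onto a $(d-1)$-dimensional disc, and $\mathcal H^{d-1}(\Sigma)>0$. By (1.1), $u_1$ is not differentiable at any point of $\Sigma$. ∎

### 3.2. Counterexamples with smooth marginals

**Theorem 3.3.** *Let $N\ge3$ and $d\ge2$, and let $\Omega_1,\dots,\Omega_N\subset\mathbb R^d$ be bounded domains. Assume one of the following.*

*(i) The cost $c\in C^3(\mathbb R^{dN})$ satisfies (H) at some $X^0\in\prod\Omega_i$, and $\Omega_2,\dots,\Omega_N$ have diameter at most $\delta$, where $\delta>0$ depends only on $c$, $X^0$ and $\Omega_1$.*

*(ii) The cost is $c=\frac12\sum_{i<j}|x_i-x_j|^2$, and the domains are arbitrary.*

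*Then there are probability densities, smooth and strictly positive on the sets $\overline\Omega_i$, for which the first function $u_1$ of every $c$-conjugate tuple of potentials has a crease. In particular, no optimal plan is induced by continuous maps. The same holds for all positive densities on these domains that are weakly close enough to them.*

*Proof.* In case (ii), pick any $X^0\in\prod\Omega_i$; condition (H) holds there. We use the coordinates of Section 3.1. Fix a small $R$ with $\overline B_R\subset\Omega_1$, take $\delta$ from Lemma 3.1, and then fix a small $r$.

Let $\mu_i^n$ be any positive densities on $\Omega_i$ that converge weakly to the marginals of $\gamma_r$. Smooth ones are obtained by Gaussian convolution, restriction and normalization. Let $(u_i^n)$ be $\hat c$-conjugate potentials on the closures of the domains, with $u_j^n(0)=0$ for $j\ge2$. They are uniformly bounded and Lipschitz.

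Let $(u_i)$ be any subsequential uniform limit. A weak limit of optimal plans is concentrated on its contact configurations. So the optimal plan $\gamma_r$ is concentrated on them too.

We claim that every contact configuration $(x,Y)$ of $(u_i)$ over $rK$ is polarized. In case (i) this is Lemma 3.1. In case (ii), we apply that lemma to the restrictions of the $u_j$, $j\ge2$, to $\overline B_\delta$, and it remains to check that $|y_j|\le\delta$. With $S=\sum_{j\ge2}y_j$,

$$
\hat c(x,Y)=-x\cdot S-\tfrac12|S|^2+\tfrac12\sum_{j\ge2}|y_j|^2 .
$$

The function $\hat c(\cdot,Y)-w_r$ has an interior minimum at $x$, and $w_r$ is $Cr$-Lipschitz. Hence $|S|\le Cr$. Inequality (3.1) holds on all of $\overline\Omega_j$, and at the point $0$ it gives $u_j\le Cr$. The contact equality then yields $\sum|y_j|^2\le Cr$. This proves the claim for small $r$.

The unpolarized configurations form a compact set. So for large $n$ all contact configurations of $(u_i^n)$ over $rK$ are polarized. They form a compact set, which projects onto $rK$ by conjugacy. Lemma 3.2 and Remark 1.2 finish the proof. ∎

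**Remark 3.4.** The repulsive harmonic cost satisfies (H) everywhere. Some interaction among $x_2,\dots,x_N$ is necessary for the conclusion. For example, the problem with cost $\sum_{j\geq2}|x_1-x_j|^2$ splits into two-marginal problems, which have regular solutions on convex domains [3].

## 4. Multi-marginal OT with Coulomb Cost

We now take the Coulomb cost on $\mathbb R^3$, with $N\ge3$ equal marginals $\mu$ and a single potential $u$. Two difficulties remain. The model plan must be inserted near an arbitrary marginal. Also, since $\mu$ has full support, distant configurations could supply the intermediate gradients excluded by Lemma 3.1.

For a tuple $Y$ of points of $\mathbb S=\mathbb R^3\cup\{\infty\}$ we write $U^Y(x)=\sum_j|x-y_j|^{-1}$. Points at infinity contribute zero.

### 4.1. General theory: bounds, sampling and harmonic rigidity

Bounds of the following kind are known [1, 6]. We include a short proof.

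**Lemma 4.1.** *Suppose that $\mu$ has an almost everywhere positive density, and that every ball of radius $\beta$ has mass less than $1/N$. Then there is a unique bounded Lipschitz potential $u$. Its supremum norm and Lipschitz constant are bounded in terms of $N$ and $\beta$ only.*

*Proof.* Truncate each pair interaction at height $L=N^2/\beta$, and call the resulting cost $c_L$. Averaging the functions of a conjugate tuple gives a single potential $u$ for $c_L$, which is $NL^2$-Lipschitz.

Given $x$, an optimal plan contains a contact configuration $X$ with no point in $B_\beta(x)$. Replace $x_i$ by $x$ in the admissibility inequality and sum over $i$. This gives

$$
Nu(x)\le N(N-1)/\beta-c_L(X).
$$

Hence $u\le(N-1)/\beta$. So contact configurations have $c_L<L$, the truncation is inactive on them, and $u$ is a potential for $c$.

At a contact configuration $\sum u(x_i)\ge0$. Thus $u\ge-(N-1)^2/\beta$ almost everywhere, and hence everywhere.

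Finally, by (1.1) two Lipschitz potentials have the same gradient almost everywhere. They also have the same integral, so they coincide. ∎

**Lemma 4.2.** *Let $\mu$ and $u$ be as in Lemma 4.1, and let $X^1,X^2,\dots$ be independent samples from an optimal plan. Almost surely all the sampled points are distinct, and the only contact configurations formed from them are the permutations of the $X^m$.*

*Proof.* Distinctness is clear. Any other contact configuration consists of a nonempty proper subtuple $Z$ of some $X^m$ and a tuple $W$ taken from the other samples. There are countably many patterns of indices, so we may fix one. Then $Z$ and $W$ are independent.

Suppose that $(Z,W)$ is a contact configuration with positive probability. Let $W'$ be an independent copy of $W$. By Jensen's inequality, $(Z,W)$ and $(Z,W')$ are both contact configurations with positive probability. The first point $z$ of $Z$ is almost surely a point of differentiability of $u$. So on this event (1.1) gives

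$$
\nabla U^W(z)=\nabla U^{W'}(z).
$$

Almost surely $W$ and $W'$ have no common point. Then $U^W-U^{W'}$ is a nonconstant analytic function off its poles, and its critical set has measure zero. But $z$ is independent of $(W,W')$ and has an absolutely continuous law. The event therefore has probability zero, a contradiction. ∎

At a configuration $X^0$ of distinct points,

$$
M_{ij}=\frac{I-3n\otimes n}{|x_i^0-x_j^0|^3},\qquad n=\frac{x_i^0-x_j^0}{|x_i^0-x_j^0|}.
$$

So (H) holds, and we may use the notation of Section 3.1. The next lemma excludes distant configurations.

**Lemma 4.3.** *Fix such an $X^0$, a small $R>0$ and any $\delta>0$. The following holds for all sufficiently small $r$. Let $Y\in\mathbb S^{N-1}$, and suppose that*

$$
x\mapsto U^Y(x_1^0+x)-\phi_1(x)-w_r(x)
$$

*attains its minimum over $\overline B_R$ at a point of $rK$. Then, after relabeling, $|y_j-x_j^0|<\delta$ for $j=2,\dots,N$.*

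*Proof.* Put $Y^0=(x_2^0,\dots,x_N^0)$, so that $\phi_1=U^{Y^0}(x_1^0+\cdot)+\text{const}$. Take $r\to0$ and tuples $Y_r$ as in the statement, converging to some $Y$ in the compact space $\mathbb S^{N-1}$. It suffices to show that $Y$ is a permutation of $Y^0$.

We have $w_r\to0$ uniformly. Comparing with the value at a point outside $Y$ shows that the minima are bounded above. Hence $x_1^0$ is not a point of $Y$. In the limit, $U^Y-U^{Y^0}$ has a local minimum at $x_1^0$.

This function is harmonic near $x_1^0$, so it is constant there. By analytic continuation it is constant off the finitely many points of $Y$ and $Y^0$. Thus $Y$ and $Y^0$ have the same poles, with the same multiplicities. ∎

### 4.2. Creases are generic

**Theorem 4.4.** *Let $N\ge3$, and let $D\subset\mathbb R^3$ be a nonempty open set. There is a set $\mathcal O\subset\mathcal P(\mathbb R^3)$, open and dense in the weak topology, with the following property. If $\mu\in\mathcal O$ has an almost everywhere positive density, then its Coulomb potential has a crease in $D$. Every optimal map, if one exists, is discontinuous at each point of this crease.*

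*In particular, the conclusion holds for a weakly dense set of finite mixtures of Gaussians.*

*Proof.* Positive densities are weakly dense. Fix one, $\bar\mu$, with potential $\bar u$. We construct a measure $\mu_\infty$ arbitrarily close to $\bar\mu$ such that all positive densities in some neighborhood of $\mu_\infty$ have a crease in $D$. The union of these open neighborhoods is the required set $\mathcal O$.

**Step 1: discretization.** Sample as in Lemma 4.2. For large $k\ge2$, the uniform measure on the $kN$ points of $X^1,\dots,X^k$ is close to $\bar\mu$, and one of these configurations has its first point in $D$. Relabel so that this configuration is $X^1$, and put $X^0=X^1$.

There are finitely many $N$-tuples of these points that are not permutations of some $X^m$. On each of them, $c-\sum\bar u$ is strictly positive, possibly infinite.

**Step 2: insertion of the model plan.** Choose a small $R$, with $\overline B_R(x_1^0)\subset D$. Take $\delta$ from Lemma 3.1, and take $r$ small enough for Lemmas 3.1 and 4.3. Translate $\gamma_r$ back to $X^0$, and let $\gamma_\infty$ be the symmetrization of

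$$
\frac1k\Big(\gamma_r+\sum_{m=2}^k\delta_{X^m}\Big).
$$

Its marginal $\mu_\infty$ is close to $\bar\mu$.

We check that $\gamma_\infty$ is optimal. Define $\tilde u=\bar u$ at the points of $X^2,\dots,X^k$. On the rest of the support of $\mu_\infty$, set

$$
\tilde u(x_i^0+x)=\bar u(x_i^0)+\phi_i(x)-\phi_i(0)+
\begin{cases}w_r(x),& i=1,\ x\in\overline B_R,\\ 0,& i\ge2,\ x\text{ marked}.\end{cases}
$$

Note that $\sum_i\bar u(x_i^0)=c(X^0)=\sum_i\phi_i(0)$. So $\sum\tilde u\le c$ on the tuples with one point near each $x_i^0$, with equality $\gamma_r$-almost everywhere. Equality also holds on the permutations of $X^2,\dots,X^k$.

Every other tuple is close to one of the tuples at which the inequality in Step 1 is strict, and the values of $\tilde u$ are close to those of $\bar u$. By lower semicontinuity of $c$, the inequality persists when $R$ and $r$ are small. Hence $\tilde u$ is admissible on the support of $\mu_\infty$, and $\gamma_\infty$ is optimal.

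**Step 3: limits of potentials.** Let $\mu_n\to\mu_\infty$ be positive densities, with potentials $u_n$. The atoms of $\mu_\infty$ have mass at most $1/(2N)$. So for large $n$, Lemma 4.1 applies with a common $\beta$.

Along a subsequence, $u_n\to u$ locally uniformly, where $u$ is bounded and admissible. The optimal plans are tight, and any weak limit of them is concentrated on the contact configurations of $u$. Therefore $\gamma_\infty$ is concentrated on them too.

Thus Lemma 3.1 applies to the functions $u(x_i^0+\cdot)-\phi_i$. In particular,

$$
u(x_1^0+\cdot)=\phi_1+w_r+\text{const}\qquad\text{on }\overline B_R. \tag{4.1}
$$

**Step 4: the crease persists.** Let $(x_n,Y_n)$ be contact configurations of $u_n$ with $x_n\in x_1^0+rK$. Pass to a subsequence converging to $(x,Y)$, with $Y\in\mathbb S^{N-1}$. The uniform bound on $u_n$ keeps the points of each configuration uniformly separated.

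The function $U^{Y_n}-u_n$ is minimal at $x_n$, so $U^Y-u$ is minimal at $x$. By (4.1) and Lemma 4.3, after relabeling we have $|y_j-x_j^0|<\delta$ for all $j\ge2$. In particular $(x,Y)$ is a finite contact configuration of $u$. It is polarized by Lemma 3.1(b).

Consequently, for all large $n$, every contact configuration of $u_n$ over $x_1^0+rK$ is polarized and, after relabeling, satisfies $|y_j-x_j^0|\le\delta$. These configurations form a compact set. Its projection contains almost every point of $x_1^0+rK$, because $\mu_n$ has a positive density. Being closed, the projection is the whole cylinder.

Lemma 3.2 gives a crease of $u_n$. The statement about maps is Remark 1.2. The last assertion holds because Gaussian mixtures are weakly dense and $\mathcal O$ is open and dense. ∎

**Example 4.5 (Three electrons).** For $N=3$ one example needs no sampling. Take any three distinct points, and run Step 2 with $k=1$ and $\bar u(x_i^0)=c(X^0)/3$. The measure $\mu_\infty$ spreads one electron uniformly over a small ball and shares each of the other two between two nearby sites. Its atoms have mass less than $1/3$, which is all that Step 3 needs. So every positive density weakly close to $\mu_\infty$ has a potential with a crease.

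## 5. Conclusion

For smooth positive densities on $\mathbb R^3$ with finite second moment, the regularity of Coulomb transport changes between two and three electrons. With two electrons the potential is always $C^1$, and the map has exactly one pole. With three or more, on a weakly open and dense set of densities, the gradient of the potential jumps on a set of positive area.

The density statement in Theorem 4.4 concerns the weak topology only. We do not know whether marginals with creases are dense in $L^1$. We also do not know whether creases occur for the ground state density of a particular atom or molecule.
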